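# On the Uniqueness of Orthogonal Rotations in Linear Causal Models: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotating the latent variables of a linear Gaussian causal model leaves the observed distribution unchanged, and only the missing edges of the graph can rule a rotation out. Which patterns of missing edges rule out all rotations except sign changes is an old question, shared by factor analysis and structural vector autoregression. We answer it for generic parameters, under arbitrary homogeneous linear restrictions on each column of a coefficient matrix. The only obstruction is a *loose set* of columns, and its existence can be decided in randomized polynomial time. Without one, the rotation is unique almost everywhere. With one, a second real solution exists almost everywhere.

This characterizes orthogonal transformation indeterminacy in every partially observed linear causal model whose latent variables are non-adjacent. It also gives necessary and sufficient conditions for parameter identifiability in three settings: a class of latent hierarchical models that need no pure children, fully observed Gaussian models with arbitrary feedback, and over-identified structural vector autoregressions.

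## 1 Introduction and Related Work

The edge coefficients of a linear causal model determine its causal effects, so it matters whether the graph and the observed distribution determine them. Dong et al. [7] study this question when latent variables may be both causes and effects. They describe three indeterminacies: scaling, group sign, and orthogonal transformation. The first two are matters of convention, while the third changes what the latent variables mean. They prove that it occurs when two latent variables have the same parents and children, and they leave a necessary and sufficient condition for identifiability as an open goal.

The underlying problem goes back at least to Anderson and Rubin [2]: when do prescribed zeros in a matrix prevent it from being rotated? Algina [1] proposed a necessary and sufficient condition for global uniqueness. Bekker [4] gave a counterexample to it and characterized local uniqueness. In econometrics, Rubio-Ramírez, Waggoner and Zha [15] proved a sufficient rank condition, which is also necessary for exactly identified models; see [6] for a related result on factor models. Models that are identified locally but not globally are studied in [3].

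Recent graphical criteria are sufficient conditions. They concern sparse factor loadings [18], effects among observed variables [13, 17], and models with feedback [10]. The general complete algorithm for linear structural equation models in [8] takes exponential time. We know of no earlier characterization of global rotational uniqueness for arbitrary zero patterns.

Our contributions are as follows.

- We characterize generic uniqueness of the rotation for all column-wise homogeneous linear restrictions (Theorem 1). When the zeros lie in different rows, the condition becomes a counting rule (Theorem 2).
- We derive complete criteria for orthogonal transformation indeterminacy with non-adjacent latent variables (Theorem 3), and for parameter identifiability in the three settings above (Theorem 4, Corollaries 1 and 2).
- We give a randomized polynomial-time test (Theorem 5). With arbitrary edges among latent variables, we show that the problem is at least as hard as graph automorphism (Proposition 1).

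The proof strategy comes from rigidity theory. Connelly [5] used equilibrium stresses to certify global rigidity, and Gortler, Healy and Thurston [11] proved the converse with a degree argument modulo two. We find the stresses of the rotation problem and show that their shared kernel splits by columns. The degree argument fails when one of these pieces is a line. In exactly that case a column is identified and can be removed, which makes the criterion complete.

## 2 Preliminaries

### 2.1 Problem Setting

We use the model of [7]. A DAG $\mathcal G$ has $m$ latent variables $\mathbf L$ and observed variables $\mathbf X$. They satisfy $\mathbf V=F^T\mathbf V+\epsilon$, where $f_{i,j}=0$ unless $V_i\to V_j$. The noise terms are independent centered Gaussians with positive variances, and latent noise terms have variance one. The parameter $\theta$ consists of $F$ and the remaining noise variances. A statement holds *generically* if it holds outside a proper algebraic subset, and hence almost everywhere.

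Replacing $\mathbf L$ by $Q^T\mathbf L$, for $Q$ in the orthogonal group $O(m)$, preserves the observed covariance $\Sigma_{\mathbf X}$. It replaces $F$ by the matrix $F^Q$ with blocks
$$Q^TF_{\mathbf{LL}}Q,\qquad Q^TF_{\mathbf{LX}},\qquad F_{\mathbf{XL}}Q,\qquad F_{\mathbf{XX}}.$$
A diagonal $Q$ is a *sign matrix* and produces a group sign change. We call $Q$ *admissible* if $F^Q$ vanishes off the edges of $\mathcal G$.

**Definition 1 (Indeterminacy and Identifiability, following [7]).** There is *orthogonal transformation indeterminacy* at $F$ if $F^Q$ has the same support as $F$ for some non-diagonal $Q\in O(m)$. The parameters are *identifiable* at $\theta$ if every parameter for $\mathcal G$ with the same $\Sigma_{\mathbf X}$ differs from $\theta$ by a group sign change.

If $F_{\mathbf{LX}}$ has full row rank, a non-diagonal $Q$ changes $F$ by more than signs. In that case indeterminacy implies non-identifiability.

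### 2.2 Framework Comparison

The following framework contains the rotation problems of [2, 15].

**Definition 2 (Restriction System).** A *restriction system* is a list of linear subspaces $C_1,\dots,C_m\subseteq\mathbb R^n$. Let $C$ be the space of $n\times m$ matrices whose $j$-th column lies in $C_j$ for each $j$. For $x\in C$, put
$$R(x)=\{Q\in O(m): xQ\in C\}.$$
The system is a *zero pattern* if every $C_j$ is a coordinate subspace.

The set $R(x)$ contains all sign matrices, and the question is whether it contains anything else. Local criteria [4] examine only $Q$ near the identity. The rank condition of [15] asks for a column $j$ such that $xy\in C_j$ forces $y$ to be a multiple of $e_j$. It then removes that column and repeats. This requires some column to carry at least $m-1$ restrictions.

A set $B$ of latent variables in a DAG defines a zero pattern. Its *boundary matrix* $\Lambda_B$ has one column for each $j\in B$. For every variable $V_i\notin B$, observed or latent, it has the two rows $(f_{i,j})_{j\in B}$ and $(f_{j,i})_{j\in B}$. Missing edges give the prescribed zeros, and all other entries are distinct free parameters. Rotating $B$ by $Q_B$ replaces $\Lambda_B$ by $\Lambda_BQ_B$.

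## 3 Identifiability Theory

### 3.1 Definition of Stresses and Loose Sets

**Definition 3 (Stress).** A *stress* of $x\in C$ is an $n\times m$ matrix $S$ such that $Se_j\in C_j^\perp$ for all $j$ and $x^TS$ is symmetric. Put
$$K_j(x)=\{y\in\mathbb R^m:\ xy\in C_j,\ \text{and } Sy\in C_j^\perp\text{ for every stress }S\text{ of }x\}.$$

For a zero pattern, a stress is supported on the prescribed zeros. It records a linear dependence among the restrictions, linearized at $Q=I$. Row $i$ contributes the equation $(xy)_i=0$ to $K_j$ if entry $(i,j)$ is a prescribed zero, and the equations $(Sy)_i=0$ otherwise. Rows that are entirely free or entirely zero have no effect.

We always have $e_j\in K_j(x)$. The dimension of $K_j(x)$ is generically constant (Appendix A.6).

**Definition 4 (Pinned Column, Loose Set, Core).** Column $j$ is *pinned* if generically $\dim K_j(x)=1$. A nonempty set $B$ of columns is *loose* if no column of the subsystem $(C_j)_{j\in B}$ is pinned. The *core* is the set that remains after repeatedly deleting all pinned columns and passing to the remaining subsystem.

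The core is either empty or loose. A single column is never loose.

### 3.2 Condition for Uniqueness of the Rotation

**Theorem 1 (Necessary and Sufficient Condition).** *For every restriction system, exactly one of the following holds.*

1. *There is no loose set, the core is empty, and for generic $x$ the set $R(x)$ consists of the sign matrices.*
2. *The core is nonempty, and for generic $x$ the set $R(x)$ contains a non-diagonal matrix. The number of its elements modulo column signs is even or infinite.*

*In both cases, for generic $x$, every $Q\in R(x)$ satisfies $Qe_j=\pm e_j$ for all $j$ outside the core. For a zero pattern in case 2, the non-diagonal $Q$ can be chosen so that $xQ$ has the same support as $x$.*

**Remark 1 (Implication of Theorem 1).** Uniqueness obeys a zero–one law: it cannot hold on one open set of parameters and fail on another. The sufficient condition of [15] is the same deletion procedure with the stresses ignored. Stresses therefore supply exactly the information that this condition misses.

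**Example 1 (Many Zeros without Uniqueness).** Let $m=n\ge3$, and let column $j$ be supported on rows $j$ and $j+1$ modulo $m$. There are $m(m-2)$ zeros, no two columns have the same support, and the rotation is generically locally unique. Nevertheless the set of all columns is loose (Appendix A.1). For instance,
$$\begin{pmatrix}1&0&2\\2&1&0\\0&2&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&0&1\\1&2&0\\0&1&2\end{pmatrix}$$
have the same product $xx^T$. The ambiguity of cycles is known [9]. Theorem 1 places it and identical supports under a single obstruction.

When the restrictions do not share rows, looseness can be read from their numbers.

**Theorem 2 (Counting Rule).** *Consider a zero pattern with $m\ge2$ and at most one prescribed zero in each row. Let column $j$ contain $c_j$ zeros. There is no loose set if and only if every nonempty set $B$ of columns satisfies*
$$\sum_{j\in B}c_j\ \ge\ \binom{|B|}{2},$$
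*with equality only when $(c_j)_{j\in B}$ is a permutation of $0,1,\dots,|B|-1$.*

**Example 2 (Uniqueness without a Triangular Pattern).** Take $m=4$ and zero counts $(2,2,2,1)$, with all zeros in different rows. Every inequality is strict, so the rotation is generically unique. No column has three zeros, so the condition of [15] fails. With counts $(2,2,1,1)$, the full set gives a forbidden equality, and the rotation is generically not unique.

### 3.3 Identifiability of Parameters

A nonempty set $B$ of latent variables is *loose* if no column of $\Lambda_B$ is pinned. To obtain the *core of $\mathcal G$*, start with $B=\mathbf L$ and repeatedly delete the pinned columns of $\Lambda_B$. Deleted variables supply rows in later rounds.

**Theorem 3 (Orthogonal Transformation Indeterminacy).** *For every DAG $\mathcal G$ and generic $F$:*

1. *Every admissible $Q$ satisfies $Qe_j=\pm e_j$ outside the core of $\mathcal G$.*
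2. *If some loose set has no edge between its members, there is orthogonal transformation indeterminacy.*

*In particular, if no two latent variables are adjacent, indeterminacy occurs if and only if the core is nonempty.*

Two latent variables with the same parents and children form a loose set with no internal edge. Thus part 2 contains Theorem 4 of [7] for generic parameters.

To turn Theorem 3 into a criterion for identifiability, other sources of ambiguity must be excluded. The next condition does so.

**Condition 1 (Measured Groups).** The variables can be divided into *indicators* and an ordered list of *groups*. Each group is a single observed variable or a set of latent variables, and the following hold.

(i) Every edge between non-indicators points from an earlier group to a later one.

(ii) Each indicator is observed, has no children, and has a nonempty parent set contained in one latent group. Every nonempty subset $A$ of a latent group has at least $2|A|+1$ children among the indicators.

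(iii) Between two latent groups that both have at least two members, either all possible edges are present or none is.

The count in (ii) is the usual rule for identifying indicator noise variances [2, 19]. Indicators may have several parents. Edges between a latent group and a group with one member may follow any pattern.

**Theorem 4 (Necessary and Sufficient Condition for Parameter Identifiability).** *Assume Condition 1. If no latent group contains a loose set, the parameters are identifiable at generic $\theta$. Otherwise they are non-identifiable at generic $\theta$.*

**Example 3 (Example for Theorem 4).** Take four latent variables with nine indicators. Seven indicators follow the pattern $(2,2,2,1)$ of Example 2, and two have all four parents. Every indicator has at least three parents, yet all parameters are generically identifiable.

### 3.4 Feedback and Structural Vector Autoregressions

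Theorem 1 also applies when the objects being rotated are equations.

**Corollary 1 (Models with Feedback).** *Let $\mathcal G$ be any directed graph without self-loops on $m$ observed variables. Consider $\mathbf X=F^T\mathbf X+\epsilon$, with $I-F$ invertible and independent Gaussian noise of unknown positive variances. Let $C_j$ be the coordinate subspace on $\{j\}\cup\mathrm{Pa}(j)$. If this system has empty core, the parameters are determined by $\Sigma_{\mathbf X}$ almost everywhere. Otherwise, almost every parameter shares its covariance with a different parameter for $\mathcal G$.*

A structural vector autoregression with $m$ shocks has parameters $(A_0,A_+)$, with $A_0$ invertible. Two values are observationally equivalent exactly when they differ by right multiplication by an orthogonal matrix [15]. As in [15], let the parameter set be open and invariant under this action. Let $g$ be a submersion from it to $\mathbb R^{n\times m}$ satisfying $g(A_0Q,A_+Q)=g(A_0,A_+)Q$. The identifying restrictions are $g(A_0,A_+)\in C$.

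**Corollary 2 (Structural Vector Autoregressions).** *If $C$ has empty core, the model is globally identified, up to the signs of the shocks, at almost every restricted parameter. Otherwise it fails to be globally identified at almost every restricted parameter.*

## 4 Decision Method

The core can be computed without solving polynomial equations. Let the DAG have $N$ variables, and fix an error probability $\delta$.

1. Draw the edge coefficients independently and uniformly from $\{1,\dots,\lceil3N^5/\delta\rceil\}$. Set $B=\mathbf L$.
2. Compute a basis of the stresses of $\Lambda_B$, and then each $K_j(\Lambda_B)$, by exact Gaussian elimination.
3. Delete all $j$ with $\dim K_j=1$. Return to step 2 unless $B$ is empty or unchanged.

**Theorem 5 (Correctness and Cost).** *The procedure runs in time polynomial in $N$ and $\log(1/\delta)$, and returns the core of $\mathcal G$ with probability at least $1-\delta$. The core of any restriction system given by rational bases can likewise be computed in randomized polynomial time.*

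Applied to the boundary matrix of each group, the test decides the condition of Theorem 4. It is inconclusive in Theorem 3 only when the core contains an edge. Removing that exception would require a new algorithm for another problem.

**Proposition 1 (Adjacent Latent Variables).** *Deciding whether a graph has a nontrivial automorphism reduces in polynomial time to deciding whether a DAG generically has orthogonal transformation indeterminacy. This holds even under parts (i) and (ii) of Condition 1.*

## 5 Conclusion

Under column-wise linear restrictions, loose sets are the only generic obstruction to uniqueness of an orthogonal rotation. One efficient test detects them in latent variable models, feedback models and structural vector autoregressions.

## A Proofs

### A.1 Proof of Theorem 1

For $u,v\in C$, define
$$\varphi(u)=uu^T,\qquad \beta(u,v)=uv^T+vu^T,$$
$$T(u)=\beta(u,C),\qquad E(u)=\{v\in C:\beta(v,C)\subseteq T(u)\}.$$
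The differential of $\varphi$ at $u$ is $\beta(u,\cdot)$, and $T(u)$ is its image. We take $T(u)^\perp$ among symmetric matrices, under the trace inner product.

For symmetric $\Omega$, we have $\langle\Omega,\beta(v,z)\rangle=2\sum_jz_j^T\Omega v_j$, where subscripts denote columns. The columns of $z\in C$ vary independently. Hence $E(u)$ consists of the matrices whose $j$-th column lies in
$$E_j(u)=\{w\in C_j:\ \Omega w\in C_j^\perp\text{ for all }\Omega\in T(u)^\perp\}$$
for every $j$.

**Lemma 1.** *If $u\in C$ has full column rank, then $E_j(u)=uK_j(u)$. Moreover, $Q\mapsto uQ$ is a bijection from $R(u)$ to the fiber $\{v\in C:\varphi(v)=\varphi(u)\}$.*

*Proof.* A symmetric $\Omega$ lies in $T(u)^\perp$ exactly when $\Omega ue_j\in C_j^\perp$ for all $j$. In that case $\Omega u$ is a stress. Conversely, let $S$ be a stress and $P$ a left inverse of $u$. Then
$$\Omega=SP+P^TS^T-P^T(u^TS)P$$
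is symmetric and satisfies $\Omega u=S$. So the stresses are exactly the matrices $\Omega u$ with $\Omega\in T(u)^\perp$.

Let $w\in E_j(u)$, and let $\eta$ be orthogonal to the columns of $u$. Then $\eta\eta^T\in T(u)^\perp$, so $(\eta^Tw)^2=0$. Thus $w=uy$ for some $y$. The conditions defining $E_j(u)$ now read $uy\in C_j$ and $Sy\in C_j^\perp$ for all stresses $S$.

Finally, $vv^T=uu^T$ holds exactly when $v=uQ$ for an orthogonal $Q$, which is unique. ∎

The next lemma is Connelly's argument [5] in the present setting.

**Lemma 2.** *For generic $u\in C$, the fiber of $\varphi$ through $u$ is contained in $E(u)$.*

*Proof.* Let $r$ be the maximal rank of $d\varphi$, and let $d$ be the dimension of the space of symmetric matrices. The polynomials vanishing on $\varphi(C)$ form a prime ideal $\mathcal I$, whose variety has dimension $r$. By the Jacobian criterion, some minor of order $d-r$ in the Jacobian of generators of $\mathcal I$ does not belong to $\mathcal I$.

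For generic $u$, therefore, $\dim T(u)=r$, and the gradients of $\mathcal I$ at $\varphi(u)$ span a space $\mathcal N$ of dimension at least $d-r$. Let $\varphi(v)=\varphi(u)$. Differentiating $p\circ\varphi=0$ at $v$, for $p\in\mathcal I$, shows that $\mathcal N\perp T(v)$. Taking $v=u$ gives $\mathcal N=T(u)^\perp$. Hence $T(v)\subseteq T(u)$ for every $v$ in the fiber. ∎

The following lemma is a case of the linearity of Gauss fibers, which is also used in [11]. We give a direct proof.

**Lemma 3.** *Suppose $\dim T$ and $\dim E$ are constant near $u$, and write $E=E(u)$. Then $\beta(E,E)\subseteq\beta(u,E)$.*

*Proof.* Let $y,z\in E$. Then $\beta(y,z)\in T(u)$, so $\beta(y,z)=\beta(u,w)$ for some $w\in C$. To prove $w\in E$, fix $h\in C$ and $\Omega\in T(u)^\perp$. We show that $\langle\Omega,\beta(h,w)\rangle=0$.

Put $u_t=u+th$. Since the dimensions are constant, there are smooth curves $\Omega_t\in T(u_t)^\perp$ and $y_t\in E(u_t)$ with $\Omega_0=\Omega$ and $y_0=y$. For small $t$,
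$$\langle\Omega_t,\beta(u_t,w)\rangle=0,\qquad\langle\Omega_t,\beta(y_t,z)\rangle=0.$$
Differentiating at $t=0$ gives
$$\langle\dot\Omega,\beta(u,w)\rangle+\langle\Omega,\beta(h,w)\rangle=0,\qquad
\langle\dot\Omega,\beta(y,z)\rangle+\langle\Omega,\beta(\dot y,z)\rangle=0.$$
The first terms of the two equations are equal. Also $\langle\Omega,\beta(\dot y,z)\rangle=0$, because $z\in E$ and $\dot y\in C$. The claim follows. ∎

We use the degree modulo two [11, 12]. For a proper smooth map between boundaryless manifolds of equal dimension, with connected target, the number of preimages has the same parity at all regular values. Points with no preimage count as regular values.

**Lemma 4.** *Let $E$ be the space of matrices with $j$-th column in a subspace $E_j$, where $\dim E_j\ge2$ for all $j$. Suppose $\varphi(E)$ lies in a linear space $W$ with $\dim W=\dim E$. Let $\Sigma$ be a regular value of $\varphi:E\to W$ such that no preimage has a zero column. Then $\Sigma$ has an even number of preimages modulo column signs.*

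*Proof.* The map is proper, since $\operatorname{tr}\varphi(v)=\|v\|^2$. The set $D\subset E$ of matrices with a zero column has codimension at least two. Thus $\varphi(D)$ is a closed semialgebraic set of codimension at least two in $W$. Its complement $W^\circ$ is open and connected, and contains $\Sigma$.

The group $\Gamma=\{\pm1\}^m$ of column signs acts freely on $\varphi^{-1}(W^\circ)$. We obtain a proper smooth map
$$\varphi^{-1}(W^\circ)/\Gamma\longrightarrow W^\circ$$
between manifolds of equal dimension. Every value of $\varphi$ is positive semidefinite. So for nonzero $v\in E$, the point $-\varphi(v)$ lies in $W^\circ$ and has no preimage. The degree modulo two is therefore zero. ∎

**Lemma 5.** *For every restriction system and generic $x\in C$:*

(a) *If column $j$ is pinned, every $Q\in R(x)$ satisfies $Qe_j=\pm e_j$.*

(b) *If no column is pinned, the number of elements of $R(x)$ modulo column signs is even or infinite. For a zero pattern, some non-diagonal $Q\in R(x)$ preserves the support of $x$.*

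*Proof.* We first reduce to full column rank. Append $m$ unrestricted rows, replacing $C_j$ by $C_j\oplus\mathbb R^m$ and $x$ by $u=\binom{x}{G}$. Stresses vanish on the new rows, so $K_j(u)=K_j(x)$. Also $R(u)=R(x)$. A generic $x$ extends to a generic $u$, with $G$ invertible. It therefore suffices to prove the lemma for generic $u$ in the enlarged system, which we again call $C$. Both $\dim T$ and, by Lemma 1, $\dim E$ are constant near such a $u$.

(a) Let $Q\in R(u)$. By Lemmas 1 and 2, $uQe_j\in uK_j(u)$. Hence $Qe_j\in K_j(u)=\mathbb Re_j$, and $Qe_j$ is a unit vector.

(b) Suppose first that $d\varphi$ is not injective at generic points. By the constant rank theorem, the fiber near $u$ is a manifold of positive dimension. Lemma 1 gives infinitely many $Q\in R(u)$ near the identity. For a zero pattern, these preserve the support.

Now suppose that $d\varphi$ is generically injective. Let $Z\subset C$ be the set where it is not injective. For a zero pattern, add to $Z$ the matrices in which some free entry vanishes. Then $Z$ is a proper algebraic subset, so
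$$\dim\varphi(Z)<\dim C=\dim\varphi(C).$$
Consequently the fiber through a generic $u$ avoids $Z$.

Put $E=E(u)$ and $W=\beta(u,E)$. Injectivity of $d\varphi_u$ gives $\dim W=\dim E$. Lemma 3 gives $\varphi(E)\subseteq W$, and Lemma 1 gives $\dim E_j\ge2$ for every $j$.

By Lemma 2, the whole fiber through $u$ lies in $E$. Its points have full column rank. They are regular points of $\varphi:E\to W$, because they avoid $Z$. By Lemma 4, the fiber has an even number of sign classes. One of them contains $u$, so there is another. Since the fiber avoids $Z$, supports are preserved. ∎

*Proof of Theorem 1.* Let $B$ be the core, and write $x_B$ for the corresponding columns. An orthogonal matrix with $Qe_j=\pm e_j$ also has $j$-th row $\pm e_j^T$. Applying Lemma 5(a) in each round therefore shows that, for generic $x$, the elements of $R(x)$ are exactly the block diagonal matrices with signs outside $B$ and an element of $R(x_B)$ on $B$.

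If $B$ is nonempty, Lemma 5(b) applied to $x_B$ gives case 2. If $B$ is empty, $R(x)$ consists of sign matrices. There can then be no loose set: Lemma 5(b) would give a non-diagonal rotation of its columns, which extends by the identity to an element of $R(x)$. ∎

*Verification of Example 1.* Let $W$ be the space of symmetric matrices supported on the diagonal and on the pairs $\{j,j+1\}$. Then $\beta(C,C)\subseteq W$ and $\dim W=2m=\dim C$. The map $\beta(I,z)=z+z^T$ is injective on $C$. For generic $x$, it follows that $d\varphi_x$ is injective and $T(x)=W$, so $E(x)=C$. Lemma 1 gives $\dim K_j(x)=2$ for every $j$.

### A.2 Proof of Theorem 2

Singletons satisfy the counting condition and are never loose. Fix $B$ with $b=|B|\ge2$, and work in its subsystem at a generic $x$. Discard the rows with no zero in $B$. Each remaining row $x_i$ has one zero, in a column $j(i)$. A stress has rows $s_ie_{j(i)}^T$, and symmetry of $x^TS$ means
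$$\sum_i s_i\,x_i\wedge e_{j(i)}=0\quad\text{in }\textstyle\bigwedge^2\mathbb R^B.\tag{1}$$

*Sufficiency.* Assume the counting condition. We find a pinned column in $B$. Let $A\subseteq B$ be the set of columns in which some stress is nonzero.

If $A$ is empty, the vectors in (1) are independent, so $\sum_{j\in B}c_j\le\binom b2$. Equality must hold, and hence some $c_j$ equals $b-1$. The corresponding rows span $e_j^\perp$, so $j$ is pinned.

If $A$ is nonempty, take $j\in A$ and $y\in K_j(x)$. For each $k\in A\setminus\{j\}$, some stress has a row $s_ie_k^T\ne0$. Entry $(i,j)$ is free, so $y_k=0$.

For every stress, the symmetric matrix $x^TS$ has zero columns outside $A$. It therefore has zero rows outside $A$. Its $j$-th column is $\sum_{j(i)=j}s_ix_i$. Choose $S$ to be nonzero in column $j$. Then the $c_j$ rows with $j(i)=j$, restricted to $B\setminus A$, are linearly dependent. They are generic vectors in $\mathbb R^{B\setminus A}$, so they span that space. These rows annihilate $y$ and vanish at $j$. Thus $y$ vanishes on $B\setminus A$ as well, and $j$ is pinned.

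*Necessity.* Let $B$ be a minimal set violating the condition, so that $\sum_{j\in B}c_j\le\binom b2$. Every $c_j$ is at most $b-2$, since otherwise $B\setminus\{j\}$ would also violate the condition. By minimality, every nonempty $J\subseteq B$ satisfies
$$\sum_{j\in J}c_j\le\binom b2-\binom{b-|J|}2=\dim\sum_{j\in J}e_j\wedge\mathbb R^B.$$

Rado's theorem [14] says that a finite family of subspaces has linearly independent representatives if every $k$ of them span a space of dimension at least $k$. Apply it to $c_j$ copies of $e_j\wedge\mathbb R^B$ for each $j\in B$. The vectors in (1) are generic representatives, so they are independent. There is thus no nonzero stress, and $\dim K_j=b-c_j\ge2$ for every $j\in B$. So $B$ is loose. ∎

### A.3 Proof of Theorem 3

Let $Q$ be admissible, and suppose it acts by signs outside the current set $B$. This holds initially, when $B=\mathbf L$. Then $Q$ is block diagonal, and the boundary matrix of $F^Q$ is $\Lambda_BQ_B$ up to row signs. Hence $Q_B\in R(\Lambda_B)$. By Lemma 5(a), $Q$ also acts by signs on the columns deleted in this round. Induction proves part 1.

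For part 2, let $B$ be loose with no internal edge. Lemma 5(b) gives a non-diagonal $Q_B$ that preserves the support of $\Lambda_B$. Extend it by the identity to $Q$. The block of $F$ within $B$ is zero and remains zero. Entries not involving $B$ are unchanged. So $F^Q$ has the same support as $F$.

If no latent variables are adjacent, a nonempty core is a loose set with no internal edge. This gives the last statement. ∎

### A.4 Proof of Theorem 4

We use Theorem 5.1 of [2]. Suppose a matrix $H$ has $b$ columns and, after deletion of any row, contains two disjoint sets of rows of rank $b$. If $HH^T+\Psi=\tilde H\tilde H^T+\tilde\Psi$, where $\Psi,\tilde\Psi$ are diagonal and $\tilde H$ has $b$ columns, then $\Psi=\tilde\Psi$.

For a latent group $B$, let $H_B$ be the loading matrix of its indicators. By Condition 1(ii) and Hall's theorem, after deletion of any indicator there are two disjoint matchings of $B$ into the remaining indicators. So a generic $H_B$ has the row-deletion property. In particular, it has full column rank.

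If a group contains a loose set, that set has no internal edge. Theorem 3 gives indeterminacy. Since $F_{\mathbf{LX}}$ has full row rank, the parameters are not identifiable.

Now suppose no group contains a loose set. Let $\theta$ be generic, and let $\tilde\theta$ give the same observed covariance. The indicators of $B$ have covariance
$$H_B\operatorname{Cov}(\mathbf L_B)H_B^T+\Psi_B,$$
with $\Psi_B$ diagonal. The row-deletion property also holds for $H_B\operatorname{Cov}(\mathbf L_B)^{1/2}$, so $\tilde\Psi_B=\Psi_B$. Comparing the remaining rank-$|B|$ terms gives an invertible $M_B$ with
$$\tilde H_B=H_BM_B^{-1},\qquad\operatorname{Cov}(\tilde{\mathbf L}_B)=M_B\operatorname{Cov}(\mathbf L_B)M_B^T.$$

Indicators have no children, so their noise does not enter covariances with other variables. Compare the covariances between indicators of different groups, and between indicators and other observed variables. Cancelling the full-column-rank matrices $H_B$ shows that the joint law of the non-indicators under $\tilde\theta$ is their law under $\theta$, with each $\mathbf L_B$ replaced by $M_B\mathbf L_B$.

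Regress each group on all earlier groups. By Condition 1(i), this recovers its structural coefficients and noise covariance. For a latent group, the noise covariance is the identity under both parameters. Thus $M_BM_B^T=I$. It follows that $\tilde F=F^Q$, where $Q$ is block diagonal with blocks $Q_B=M_B^T$, and that all noise variances agree.

Consider a group $B$ with at least two members. By Condition 1(iii), the rows of $\Lambda_B$ from other such groups are entirely free or entirely zero, so they impose no restriction on $Q_B$. Every other row of the boundary matrix of $\tilde F$ is, up to sign, the corresponding row of $\Lambda_BQ_B$. Hence $Q_B\in R(\Lambda_B)$.

Since $B$ has no internal edge, its subsystem on any $B'\subseteq B$ equals the pattern of $\Lambda_{B'}$ up to zero rows. None of these subsystems is loose. By Theorem 1, $Q_B$ is a sign matrix. ∎

### A.5 Proof of Corollaries 1 and 2

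For Corollary 1, let $\Delta$ be the diagonal noise covariance and put $x=(I-F)\Delta^{-1/2}$. Then $\Sigma_{\mathbf X}^{-1}=xx^T$. This is a diffeomorphism from the parameter space to the set of invertible matrices in $C$ with positive diagonal. Every invertible matrix in $C$ with nonzero diagonal is a column sign change of exactly one such matrix. Apply Theorem 1. In case 2, preservation of the support ensures that the second solution has nonzero diagonal.

For Corollary 2, the equivalent parameters that satisfy the restrictions are $(A_0Q,A_+Q)$ with $Q\in R(g(A_0,A_+))$. Distinct $Q$ give distinct parameters, since $A_0$ is invertible. The map $g$ restricts to a submersion from the manifold $g^{-1}(C)$ to $C$. The exceptional set in Theorem 1 therefore has a preimage of measure zero. ∎

### A.6 Proof of Theorem 5

The stresses of $x$ form the orthogonal complement of $C+\{xA:A^T=-A\}$. Also $c^TSy=\langle S,cy^T\rangle$. Thus $y\in K_j(x)$ if and only if $xy\in C_j$ and, for each $c$ in a fixed basis of $C_j$, there is a skew-symmetric $A_c$ with
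$$cy^T-xA_c\in C.$$

These conditions form a homogeneous linear system in $(y,(A_c))$, with coefficients of degree at most one in $x$. Let $\nu_j$ be its nullity. Let $\nu$ be the nullity of the system $xA\in C$ for skew-symmetric $A$. Projecting solutions to $y$ gives
$$\dim K_j(x)=\nu_j-\nu\dim C_j.$$
So $\dim K_j$ takes its generic value wherever one suitable minor of each system is nonzero. This also proves that it is generically constant.

For a boundary matrix, the two systems have at most $2N^3$ and $N^2$ unknowns. The generic run examines at most $N^2$ pairs of a round and a column. The product of all the required minors is therefore a nonzero polynomial in $F$ of degree at most $3N^5$. By the Schwartz–Zippel lemma [16], it vanishes at the sampled point with probability at most $\delta$. Otherwise the procedure follows the generic run.

Exact Gaussian elimination takes polynomial time. For a general rational restriction system, the same argument applies after sampling coordinates in the given bases. ∎

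### A.7 Proof of Proposition 1

Given a simple graph $H$ on $k$ vertices, create latent layers $U,V,W$, each indexed by those vertices. Add $U_i\to V_i$ and $V_i\to W_i$ for all $i$. Add $U_i\to W_j$ whenever $i$ and $j$ are adjacent in $H$. Give each layer $2k+1$ indicators whose parents are exactly that layer.

For generic $F$, the loading vectors of a layer's indicators span its coordinate subspace. Every admissible $Q$ is therefore block diagonal, with blocks $Q_U,Q_V,Q_W$.

The block $F_{UV}=D$ is diagonal, with distinct nonzero absolute values on the diagonal. Admissibility makes $D'=Q_U^TDQ_V$ diagonal. Since $Q_U^TD^2Q_U=(D')^2$, the matrix $Q_U$ is a signed permutation. Then $Q_V=D^{-1}Q_UD'$ has the same underlying permutation. Applying the argument to $F_{VW}$ gives the same permutation for $Q_W$.

This permutation preserves the support of $F_{UW}$ exactly when it is an automorphism of $H$. Conversely, any automorphism applied to all three layers preserves the support of $F$. Hence a non-diagonal support-preserving $Q$ exists exactly when $H$ has a nontrivial automorphism. ∎

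## B Limitations

We do not characterize parameter identifiability for all partially observed DAGs. Theorem 3 leaves open the case in which the core contains an edge and no loose set is free of internal edges. Theorem 4 relies on Condition 1 to exclude ambiguities other than rotations.

The general criterion depends only on the pattern, but it is checked by linear algebra. We give a purely combinatorial form only in Theorem 2. Columns outside the core are determined up to sign, but we do not claim that every column inside it is ambiguous. Finally, the test certifies generic uniqueness; it does not compute the solution from data.
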